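\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\wn}[1]{\vert #1 \vert_{\kappa,t}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the boundary input-to-state stabilization of a damped Euler-Bernoulli beam with state-delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lhachemi and Shorten on the stabilization, by boundary torques, of an overdamped Euler-Bernoulli beam with a continuous time-varying state-delay that is bounded and bounded away from zero. As in their work, the controller is a state feedback of finitely many modes, and the gain and the delay bound are assumed to satisfy a linear matrix inequality (LMI). First, the initial history is moved into the distributed disturbance. Next, the controlled modes are estimated by integrating the LMI along trajectories. Finally, each remaining mode is split into two scalar first-order equations, whose estimates are summed by Parseval's identity. This yields an exponential input-to-state estimate with fading memory of the distributed and boundary disturbances. The argument also strengthens the theorem: under the same LMI, it is enough that the controlled modes include the unstable ones, and the initial history may be measured in the supremum norm.
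\end{abstract}

\section{Introduction}\label{sec:intro}

Boundary stabilization of partial differential equations (PDEs) with a delay in the state has been studied mostly for reaction-diffusion equations. Backstepping designs were given in~\cite{HK} for a constant delay and in~\cite{KF} for a time-varying one. Another approach designs the controller on finitely many modes, as was done without delay in~\cite{CT}. It was applied to state-delayed reaction-diffusion equations in~\cite{LSrobin} for state feedback and in~\cite{LSoutput} for output feedback.

This approach was carried over to a damped Euler-Bernoulli beam by Lhachemi and Shorten~\cite{LS}. Their main result~\cite[Thm.~3.4]{LS} is an estimate of input-to-state stability (ISS) type, with fading memory of distributed and boundary disturbances. It assumes an LMI for the truncated model, and a small gain condition that may force stable modes into that model. Its proof uses a Riesz basis and its dual, a Lyapunov-Krasovskii functional, a small gain analysis of several series built from the neglected modes, and a separate recursion on the first delay interval. We know of no other proof.

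The present paper proves this theorem by an elementary argument that uses none of the lemmas of~\cite{LS}. The main change concerns the neglected modes. In~\cite{LS}, the delay enters as the increment $X(t-h(t))-X(t)$ of the state, and the modes are summed before the small gain loop is closed. Here the loop is closed in each sine mode separately. The damped beam operator factors into two heat operators, so the $n$-th mode consists of two scalar first-order equations. Their loop gain is at most $\beta/(n\pi)^4$, where $\beta$ is the total reaction coefficient, and this number is less than one exactly when the delay-free mode is stable. The disturbances contribute $O(1/n)$ to the mode, which is square summable. Moving the initial history into the disturbance removes the need to study the first delay interval, and allows the LMI to be used through a single integration.

Under the same LMI, the resulting statement is stronger in two respects. The small gain condition on the number of modes disappears. Moreover, the estimate is an ISS estimate in strict form, for merely continuous initial histories.

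The individual tools are known. Bounding each Fourier coefficient in the supremum norm before applying Parseval's identity is the method of Karafyllis and Krstic~\cite{KK}; it was extended to Riesz-spectral systems, including the delay-free beam, in~\cite{LSriesz}. The reduction of a damped second-order delay equation to two first-order equations appears in Berezansky, Braverman, and Idels~\cite[Thm.~2.4 and Rem.~2.5]{BBI}. Their test already gives the exponential stability of one unforced mode, whereas we need a forced estimate that is uniform in $n$. A similar delay-independent choice of the number of controlled modes is made in~\cite{LSoutput} for a reaction-diffusion equation with constant delay. The LMI comes from Fridman's descriptor method~\cite{F}, and we use it in the manner of the input-output approach to delays~\cite{FS}. Treating the history as a forcing term is customary for functional differential equations~\cite{AMR}.

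Section~\ref{sec:setting} describes the model. Section~\ref{sec:main} introduces the controller and states the theorem. The controlled modes are estimated in Section~\ref{sec:finite}. The other modes are estimated in Section~\ref{sec:infinite}, where the proof is completed. Section~\ref{sec:example} compares the two theorems on examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting and abstract form}\label{sec:setting}

\subsection{Notation}

All spaces are real. The inner product of $L^2(0,1)$ is written $[\cdot,\cdot]$. The symbol $\Vert\cdot\Vert$ stands for the norm of the space at hand, which is Euclidean for vectors and induced for matrices. For $Q\succ0$ we write $\Vert x\Vert_Q^2=x^\top Qx$. For $\kappa>0$, $t\geq0$, and a continuous function $f$, we set
\begin{equation*}
\wn{f}=\sup_{\tau\in[0,t]}e^{\kappa\tau}\Vert f(\tau)\Vert .
\end{equation*}
If $\dot x=-ax+g$ is a scalar equation with $a>\kappa$, then
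$e^{\kappa\tau}x(\tau)=e^{-(a-\kappa)\tau}x(0)+\int_0^\tau e^{-(a-\kappa)(\tau-s)}e^{\kappa s}g(s)\diff s$, and therefore
\begin{equation}\label{eq:scalar}
\wn{x}\leq\vert x(0)\vert+\frac{\wn{g}}{a-\kappa}.
\end{equation}

\subsection{Problem setting}

Fix $\alpha>1$, $\beta_0\geq0$, and $\gamma>0$, and put $\beta=\beta_0+\gamma$. The beam studied in~\cite{LS} is
\begin{subequations}\label{eq:beam}
\begin{align}
& y_{tt}=-y_{xxxx}+2\alpha y_{txx}+\beta_0y+\gamma y(t-h(t),x)+d_d(t,x),\\
& y(t,0)=y(t,1)=0,\\
& (y_{xx}(t,0),y_{xx}(t,1))^\top=w(t)\triangleq u(t)+d_b(t),
\end{align}
\end{subequations}
for $t>0$ and $x\in(0,1)$. Here $u(t)\in\mathbb{R}^2$ is the control, $d_d$ and $d_b$ are disturbances, and $h$ is the delay. The state is $X(t)=(y(t,\cdot),y_t(t,\cdot))$, and it equals a given history $\Phi$ on $[-h_M,0]$. It evolves in the Hilbert space
\begin{equation*}
\mathcal{H}=\left(H^2(0,1)\cap H_0^1(0,1)\right)\times L^2(0,1),\qquad
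\Vert(z_1,z_2)\Vert^2=\Vert z_1''\Vert^2+\Vert z_2\Vert^2 .
\end{equation*}
Given $0<h_m<h_M$, we call the data \emph{admissible} if
\begin{equation*}
\Phi\in\mathcal{C}^0([-h_M,0];\mathcal{H}),\quad
d_d\in\mathcal{C}^0(\mathbb{R}_+;L^2(0,1)),\quad
d_b\in\mathcal{C}^1(\mathbb{R}_+;\mathbb{R}^2),\quad
h\in\mathcal{C}^0(\mathbb{R}_+;[h_m,h_M]).
\end{equation*}
We write $\Vert\Phi\Vert_\infty=\sup_{\tau\in[-h_M,0]}\Vert\Phi(\tau)\Vert$.

\subsection{Abstract form}

On $D(\mathcal{A})=(H^4\cap H_0^1)\times(H^2\cap H_0^1)$, define
\begin{equation*}
\mathcal{A}z=(z_2,-z_1''''+2\alpha z_2''+\beta_0z_1),\qquad
\mathcal{B}z=(z_1''(0),z_1''(1))^\top .
\end{equation*}
The restriction $\mathcal{A}_0$ of $\mathcal{A}$ to $\ker\mathcal{B}$ generates a $C_0$-semigroup $S(t)$. Indeed, it is dissipative and boundedly invertible when $\beta_0=0$, and the term $\beta_0z_1$ is a bounded perturbation. The lifting
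\begin{equation*}
Lw=\left(\frac{w_2-w_1}{6}x^3+\frac{w_1}{2}x^2-\frac{2w_1+w_2}{6}x,\;0\right)\in D(\mathcal{A})
\end{equation*}
satisfies $\mathcal{B}Lw=w$. Let $u\in\mathcal{C}^1(\mathbb{R}_+;\mathbb{R}^2)$. As in~\cite{LS}, a \emph{mild solution} of~\eqref{eq:beam} is a continuous function $X:[-h_M,\infty)\to\mathcal{H}$ that equals $\Phi$ on $[-h_M,0]$ and satisfies, for $t\geq0$,
\begin{equation}\label{eq:mild}
X(t)-Lw(t)=S(t)\{\Phi(0)-Lw(0)\}
+\int_0^tS(t-s)\big\{\mathcal{A}Lw(s)-L\dot w(s)+\big(0,\gamma y(s-h(s))+d_d(s)\big)\big\}\diff s ,
\end{equation}
where $y(t)$ denotes the first component of $X(t)$.

\subsection{Spectral properties}

Let $s_n=\sqrt2\sin(n\pi\cdot)$ and $\mu_n=n^2\pi^2$ for $n\geq1$, and let $J_nz=([z_1,s_n],[z_2,s_n])^\top$ for $z\in\mathcal{H}$. Since $[z_1'',s_n]=-\mu_n[z_1,s_n]$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\Vert z\Vert^2=\sum_{n\geq1}\left(\mu_n^2[z_1,s_n]^2+[z_2,s_n]^2\right).
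\end{equation}
Thus $\mathcal{H}$ is the orthogonal sum of the planes $\mathcal{H}_n=\mathbb{R}s_n\times\mathbb{R}s_n$, and $\Vert z_1\Vert\leq\Vert z\Vert$. For $z\in D(\mathcal{A})$, integration by parts gives
\begin{equation}\label{eq:green}
J_n\mathcal{A}z=E_nJ_nz+\begin{bmatrix}0\\b_n\mathcal{B}z\end{bmatrix},\qquad
E_n=\begin{bmatrix}0&1\\\beta_0-\mu_n^2&-2\alpha\mu_n\end{bmatrix},\qquad
b_n=\sqrt2\,n\pi\begin{bmatrix}-1&(-1)^n\end{bmatrix}.
\end{equation}
Hence $J_nS(t)=e^{E_nt}J_n$ on $\ker\mathcal{B}$, and on $\mathcal{H}$ by density.

The controller is expressed in the eigenvectors of the delay-free beam, in which $\beta_0$ is replaced by $\beta$. The eigenvalues attached to $\mathcal{H}_n$ are the roots of $\chi_n(\lambda)=\lambda^2+2\alpha\mu_n\lambda+\mu_n^2-\beta$. These roots and the corresponding unit eigenvectors are
\begin{equation*}
\lambda_{n,\pm}=-\alpha\mu_n\pm\sqrt{(\alpha^2-1)\mu_n^2+\beta},\qquad
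\phi_{n,\pm}=\frac{(s_n,\lambda_{n,\pm}s_n)}{\ell_{n,\pm}},\qquad
\ell_{n,\pm}=\sqrt{\mu_n^2+\lambda_{n,\pm}^2}.
\end{equation*}
Both roots are negative if and only if $\mu_n^2>\beta$. The following two-dimensional computation is carried out in Appendix~\ref{app:gram}.

\begin{lemma}\label{lem:gram}
Let $m_R=1-\max\big(1/\alpha,\ \beta/\sqrt{4\alpha^2\pi^8+\beta^2}\big)>0$. For all $n\geq1$ and $c=(c_-,c_+)^\top\in\mathbb{R}^2$,
\begin{equation*}
m_R\Vert c\Vert^2\leq\Vert c_-\phi_{n,-}+c_+\phi_{n,+}\Vert^2\leq2\Vert c\Vert^2 .
\end{equation*}
\end{lemma}

\section{Modal decomposition, control strategy, and main result}\label{sec:main}

\subsection{Modal decomposition}

Let $X$ be a mild solution. Denote by $X_n$ its orthogonal projection onto $\mathcal{H}_n$, and put $y_n=[y,s_n]$. Apply $J_n$ to~\eqref{eq:mild} and differentiate. By~\eqref{eq:green} with $z=Lw(t)$, the lifting cancels, leaving
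\begin{equation*}
\frac{\diff}{\diff t}J_nX(t)=E_nJ_nX(t)+\begin{bmatrix}0\\b_nw(t)+[\gamma y(t-h(t))+d_d(t),s_n]\end{bmatrix}.
\end{equation*}
For $t\geq0$ we thus have $J_nX=(y_n,\dot y_n)^\top$, $\Vert X_n\Vert^2=\mu_n^2y_n^2+\dot y_n^2$, and
\begin{equation}\label{eq:mode}
\ddot y_n+2\alpha\mu_n\dot y_n+\mu_n^2y_n=\beta_0y_n+[\gamma y(t-h(t))+d_d,s_n]+b_nw .
\end{equation}

\subsection{Truncated model}

For $t\geq-h_M$, define $c_n=(c_{n,-},c_{n,+})^\top$ by $X_n=c_{n,-}\phi_{n,-}+c_{n,+}\phi_{n,+}$. Then $J_nX=T_nc_n$, where
\begin{equation*}
T_n=\begin{bmatrix}1/\ell_{n,-}&1/\ell_{n,+}\\\lambda_{n,-}/\ell_{n,-}&\lambda_{n,+}/\ell_{n,+}\end{bmatrix},\qquad
\nu_n\triangleq T_n^{-1}\begin{bmatrix}0\\1\end{bmatrix}=\frac{1}{\lambda_{n,+}-\lambda_{n,-}}\begin{bmatrix}-\ell_{n,-}\\\ell_{n,+}\end{bmatrix}.
\end{equation*}
Adding and subtracting $\gamma y_n(t)$ in~\eqref{eq:mode}, we get
\begin{equation*}
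\dot c_n=\Lambda_nc_n+\nu_n\big\{[\gamma y(t-h(t))+d_d,s_n]-\gamma y_n+b_nw\big\},\qquad
\Lambda_n=\mathrm{diag}(\lambda_{n,-},\lambda_{n,+}).
\end{equation*}
Note that $\gamma\nu_ny_n=M_nc_n$ with $M_n=\gamma\nu_n\begin{bmatrix}1/\ell_{n,-}&1/\ell_{n,+}\end{bmatrix}$. Fix $N_0\geq1$. With $n$ running from $1$ to $N_0$, and $\mathrm{col}$ denoting vertical stacking, set
\begin{equation*}
Y=\mathrm{col}(c_n),\quad A=\mathrm{diag}(\Lambda_n),\quad B=\mathrm{col}(\nu_nb_n),\quad M=\mathrm{diag}(M_n),\quad Gf=\mathrm{col}(\nu_n[f,s_n]).
\end{equation*}
The map $G:L^2(0,1)\to\mathbb{R}^{2N_0}$ is bounded, and
\begin{equation}\label{eq:truncated}
\dot Y(t)=AY(t)+M\{Y(t-h(t))-Y(t)\}+Bw(t)+Gd_d(t).
\end{equation}
The objects $Y$, $A$, $B$, $M$, and $m_R$ are exactly those of~\cite{LS}, whose normalizing constants are $k_{n,\pm1}=\ell_{n,\pm}/\sqrt2$.

\subsection{Control strategy and main result}

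The control law is $u=KY$ with $K\in\mathbb{R}^{2\times2N_0}$. We write $A_{\mathrm{cl}}=A+BK$.

\begin{theorem}\label{thm:main}
Let $\alpha>1$, $\beta_0\geq0$, $\gamma>0$, and let $N_0\geq1$ satisfy $N_0\geq\lfloor\beta^{1/4}/\pi\rfloor$. Let $K\in\mathbb{R}^{2\times2N_0}$ and $0<h_m<h_M$. Assume that
\begin{equation}\label{eq:LMI}
\Theta\triangleq\begin{bmatrix}
A_{\mathrm{cl}}^\top P_2+P_2^\top A_{\mathrm{cl}}&P_1-P_2^\top+A_{\mathrm{cl}}^\top P_3&h_MP_2^\top M\\
P_1-P_2+P_3^\top A_{\mathrm{cl}}&-P_3-P_3^\top+h_MQ&h_MP_3^\top M\\
h_MM^\top P_2&h_MM^\top P_3&-h_MQ
\end{bmatrix}\prec0
\end{equation}
for some $P_1,P_2,P_3,Q\in\mathbb{R}^{2N_0\times2N_0}$ with $P_1$ and $Q$ symmetric positive definite. Then there are constants $\kappa,C>0$ with the following property. For all admissible data, \eqref{eq:beam} has a unique mild solution with $u=KY\in\mathcal{C}^1(\mathbb{R}_+;\mathbb{R}^2)$, and for all $t\geq0$,
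\begin{equation}\label{eq:ISS}
\Vert X(t)\Vert\leq Ce^{-\kappa t}\Vert\Phi\Vert_\infty
+C\sup_{\tau\in[0,t]}e^{-\kappa(t-\tau)}\Vert d_d(\tau)\Vert
+C\sup_{\tau\in[0,t]}e^{-\kappa(t-\tau)}\Vert d_b(\tau)\Vert .
\end{equation}
Moreover, $\Vert u(t)\Vert\leq\Vert K\Vert\,\Vert X(t)\Vert/\sqrt{m_R}$.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains~\cite[Thm.~3.4]{LS}. That result assumes in addition that $A_{\mathrm{cl}}$ is Hurwitz, that $\Phi$ is of class $\mathcal{C}^1$, and that
\begin{equation}\label{eq:oldgain}
\frac{60\alpha^2\gamma^2}{\{(\alpha^2-1)\mu_{N_0+1}^2+\beta\}\,\lambda_{N_0+1,+}^2}<1 .
\end{equation}
Its conclusion is the bound on $u$ together with~\eqref{eq:ISS}, where $\Vert\Phi\Vert_\infty$ is replaced by
$\Vert\Phi\Vert_{1,h_M}=\big(\Vert\Phi(0)\Vert^2+\int_{-h_M}^0\Vert\dot\Phi(\tau)\Vert^2\diff\tau\big)^{1/2}$.
This follows from~\eqref{eq:ISS}, because the Cauchy-Schwarz inequality gives $\Vert\Phi\Vert_\infty\leq\sqrt{1+h_M}\,\Vert\Phi\Vert_{1,h_M}$.
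\end{remark}

\begin{remark}\label{rem:sharp}
The condition $N_0\geq\lfloor\beta^{1/4}/\pi\rfloor$ is equivalent to $\mu_{N_0+1}^2>\beta$, and it is necessary for~\eqref{eq:ISS}. Suppose that $\mu_n^2\leq\beta$ for $n=N_0+1$, and take a constant delay $h$. The function $\lambda^2+2\alpha\mu_n\lambda+\mu_n^2-\beta_0-\gamma e^{-\lambda h}$ is nonpositive at $0$ and tends to $+\infty$, so it has a root $\lambda\geq0$. Then $X(t)=e^{\lambda t}(s_n,\lambda s_n)$ has $Y=0$. It solves the undisturbed closed loop for every $K$, and it does not decay.
\end{remark}

\subsection{Well-posedness}

The existence and uniqueness claim needs no stability assumption. It is proved in Appendix~\ref{app:wp} by the method of steps.

\begin{lemma}\label{lem:wp}
For every $N_0\geq1$, every $K$, and all admissible data, \eqref{eq:beam} has exactly one mild solution with $u=KY\in\mathcal{C}^1(\mathbb{R}_+;\mathbb{R}^2)$.
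\end{lemma}

\section{Stability of the closed-loop truncated model}\label{sec:finite}

From now on, $X$ is the solution given by Lemma~\ref{lem:wp}. The letter $C$ denotes a constant that may change from line to line. Neither $C$ nor the meaning of ``sufficiently small $\kappa$'' depends on $n$, on $t$, or on the data $\Phi,d_d,d_b,h$.

\subsection{Preliminary reduction}

We first remove negative times from the equations. Put
\begin{equation*}
\theta(t)=\max\{t-h(t),0\},\qquad d(t)=d_d(t)+\gamma\{y(t-h(t))-y(\theta(t))\}.
\end{equation*}
Both functions are continuous. The difference in braces vanishes when $t\geq h(t)$. Otherwise $t<h_M$, and this difference has norm at most $2\Vert\Phi\Vert_\infty$. Since also $0\leq\theta(t)\leq t$ and $t-\theta(t)\leq h_M$, we have
\begin{equation}\label{eq:history}
\wn{d}\leq\wn{d_d}+2\gamma e^{\kappa h_M}\Vert\Phi\Vert_\infty,\qquad
\wn{y_n\circ\theta}\leq e^{\kappa h_M}\wn{y_n}.
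\end{equation}
By construction, $\gamma y(t-h(t))+d_d(t)=\gamma y(\theta(t))+d(t)$. Therefore~\eqref{eq:mode} and~\eqref{eq:truncated} become
\begin{align}
\ddot y_n+2\alpha\mu_n\dot y_n+\mu_n^2y_n&=\beta_0y_n+\gamma\,y_n\circ\theta+f_n,& f_n&=b_nw+[d,s_n],\label{eq:mode2}\\
\dot Y&=A_{\mathrm{cl}}Y+M(Y\circ\theta-Y)+g,& g&=Bd_b+Gd.\label{eq:truncated2}
\end{align}

\subsection{Estimate of the truncated model}

\begin{lemma}\label{lem:head}
Assume~\eqref{eq:LMI}. For every sufficiently small $\kappa>0$, there is $C$ such that, for all $t\geq0$,
\begin{equation*}
\wn{Y}\leq C\big(\Vert Y(0)\Vert+\wn{d}+\wn{d_b}\big).
\end{equation*}
\end{lemma}

\textbf{Proof.}
Let $V=Y^\top P_1Y$, $\zeta=(Y\circ\theta-Y)/h_M$, and $\xi=\mathrm{col}(Y,\dot Y,\zeta)$. Expanding the quadratic form gives
\begin{equation*}
\xi^\top\Theta\xi=\dot V+h_M\big(\Vert\dot Y\Vert_Q^2-\Vert\zeta\Vert_Q^2\big)+2(P_2Y+P_3\dot Y)^\top(A_{\mathrm{cl}}Y-\dot Y+h_MM\zeta).
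\end{equation*}
The last factor equals $-g$ by~\eqref{eq:truncated2}. Since $\Theta\prec0$, Young's inequality provides $\varepsilon>0$, depending only on the matrices, such that
\begin{equation*}
\dot V+h_M\big(\Vert\dot Y\Vert_Q^2-\Vert\zeta\Vert_Q^2\big)\leq-\varepsilon\Vert\xi\Vert^2+C\Vert g\Vert^2 .
\end{equation*}
Fix $\sigma>0$ so small that $2\sigma\Vert P_1\Vert\leq\varepsilon$ and $h_M(1-e^{-2\sigma h_M})\Vert Q\Vert\leq\varepsilon$. Then
\begin{equation}\label{eq:dissipation}
\dot V+2\sigma V+h_M\big(\Vert\dot Y\Vert_Q^2-e^{-2\sigma h_M}\Vert\zeta\Vert_Q^2\big)\leq C\Vert g\Vert^2 .
\end{equation}
By Cauchy-Schwarz, $\Vert\zeta(s)\Vert_Q^2\leq h_M^{-1}\int_{\theta(s)}^s\Vert\dot Y(\tau)\Vert_Q^2\diff\tau$. In this integral $0\leq\tau\leq s\leq\tau+h_M$, so Fubini's theorem gives
\begin{equation*}
\int_0^te^{2\sigma s}\Vert\zeta(s)\Vert_Q^2\diff s\leq e^{2\sigma h_M}\int_0^te^{2\sigma\tau}\Vert\dot Y(\tau)\Vert_Q^2\diff\tau .
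\end{equation*}
Now multiply~\eqref{eq:dissipation} by $e^{2\sigma s}$ and integrate over $[0,t]$. The term in parentheses has a nonnegative integral and can be dropped. For $0<\kappa<\sigma$, this leaves
\begin{equation*}
e^{2\sigma t}V(t)\leq V(0)+C\int_0^te^{2\sigma s}\Vert g(s)\Vert^2\diff s\leq V(0)+\frac{Ce^{2(\sigma-\kappa)t}}{2(\sigma-\kappa)}\wn{g}^2 .
\end{equation*}
Hence $e^{2\kappa t}V(t)\leq V(0)+C\wn{g}^2$. The right-hand side is nondecreasing in $t$, and $P_1\succ0$, so the claim follows. \qed

\section{Input-to-state stability of the closed-loop infinite-dimensional system}\label{sec:infinite}

\subsection{Estimate of the neglected modes}

\begin{lemma}\label{lem:tail}
Assume $\mu_{N_0+1}^2>\beta$. For every sufficiently small $\kappa>0$, there is $C$ such that, for all $n>N_0$ and $t\geq0$,
\begin{equation*}
\wn{X_n}\leq C\left(\Vert X_n(0)\Vert+\frac{\wn{w}+\wn{d}}{n}\right).
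\end{equation*}
\end{lemma}

\textbf{Proof.}
Let $r>1$ solve $r+1/r=2\alpha$, and put $v_n=\dot y_n+r\mu_ny_n$. Then~\eqref{eq:mode2} splits into
\begin{equation}\label{eq:split}
\dot y_n=-r\mu_ny_n+v_n,\qquad
\dot v_n=-\frac{\mu_n}{r}v_n+\beta_0y_n+\gamma\,y_n\circ\theta+f_n .
\end{equation}
Set $p_n=r\mu_n-\kappa$ and $q_n=\mu_n/r-\kappa$. For every sufficiently small $\kappa$, we have $\kappa\leq\mu_{N_0+1}/(2r)$ and
\begin{equation*}
\rho\triangleq\frac{\beta_0+\gamma e^{\kappa h_M}}{p_{N_0+1}\,q_{N_0+1}}<1 ,
\end{equation*}
because $\rho\to\beta/\mu_{N_0+1}^2$ as $\kappa\to0$. For $n>N_0$, it follows that
\begin{equation*}
\frac{\mu_n}{2r}\leq q_n\leq p_n\leq r\mu_n,\qquad \beta_0+\gamma e^{\kappa h_M}\leq\rho\,p_nq_n .
\end{equation*}
Apply~\eqref{eq:scalar} to both equations in~\eqref{eq:split}, and use~\eqref{eq:history} for the delayed term:
\begin{equation*}
p_n\wn{y_n}\leq p_n\vert y_n(0)\vert+\wn{v_n},\qquad
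\wn{v_n}\leq\vert v_n(0)\vert+\rho\,p_n\wn{y_n}+\frac{\wn{f_n}}{q_n}.
\end{equation*}
All these quantities are finite. Substituting each inequality into the other gives
\begin{equation*}
(1-\rho)\max\big\{p_n\wn{y_n},\,\wn{v_n}\big\}\leq p_n\vert y_n(0)\vert+\vert v_n(0)\vert+\frac{\wn{f_n}}{q_n}.
\end{equation*}
At every time, $p_n\vert y_n\vert+\vert v_n\vert$ and $\Vert X_n\Vert=(\mu_n^2y_n^2+\dot y_n^2)^{1/2}$ are comparable, with constants that depend only on $r$. Finally, $\wn{f_n}\leq2n\pi\wn{w}+\wn{d}$ and $q_n\geq n^2\pi^2/(2r)$, which gives the factor $1/n$. \qed

\subsection{Proof of the main result}

\textbf{Proof of Theorem~\ref{thm:main}.}
Existence and uniqueness are given by Lemma~\ref{lem:wp}. Summing Lemma~\ref{lem:gram} over $n\leq N_0$, we have
\begin{equation}\label{eq:headnorm}
m_R\Vert Y\Vert^2\leq\sum_{n\leq N_0}\Vert X_n\Vert^2\leq2\Vert Y\Vert^2 .
\end{equation}
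In particular $\Vert Y\Vert\leq\Vert X\Vert/\sqrt{m_R}$, which proves the bound on $u=KY$.

The assumption on $N_0$ means that $\mu_{N_0+1}^2>\beta$. Choose $\kappa$ small enough for Lemmas~\ref{lem:head} and~\ref{lem:tail}. Fix $t\geq0$ and put
\begin{equation*}
R=\Vert\Phi\Vert_\infty+\wn{d_d}+\wn{d_b}.
\end{equation*}
By~\eqref{eq:history}, $\wn{d}\leq CR$. Lemma~\ref{lem:head} then gives $\wn{Y}\leq CR$, and so $\wn{w}\leq\Vert K\Vert\wn{Y}+\wn{d_b}\leq CR$. Using~\eqref{eq:parseval}, \eqref{eq:headnorm}, and Lemma~\ref{lem:tail}, we obtain
\begin{equation*}
e^{2\kappa t}\Vert X(t)\Vert^2\leq2\wn{Y}^2+C\sum_{n>N_0}\left(\Vert X_n(0)\Vert^2+\frac{R^2}{n^2}\right)\leq CR^2 .
\end{equation*}
This is~\eqref{eq:ISS}. \qed

\section{Numerical examples}\label{sec:example}

The first example is that of~\cite[Sec.~VI]{LS}, where $\alpha=1.5$, $\beta_0=\gamma=50$, and $N_0=2$. For the gains chosen there, the LMI is reported to be feasible with $h_M=0.038$ for one input and with $h_M=0.239$ for two inputs. We have not repeated these computations. In~\cite{LS}, an estimate in terms of $\Vert\Phi\Vert_\infty$ requires a different condition, which forces $h_M<0.0070$ and $h_M<0.0148$, respectively. Theorem~\ref{thm:main} provides such an estimate for the larger values certified by the LMI.

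For the second example, take $\alpha=1.5$ and $\beta_0=\gamma=500$. The left-hand side of~\eqref{eq:oldgain} is approximately $473$, $3.7$, and $0.32$ for $N_0=1$, $2$, and $3$. Thus~\cite[Thm.~3.4]{LS} requires $N_0\geq3$. Since $\beta=1000<16\pi^4$, Theorem~\ref{thm:main} applies with $N_0=1$, for any $K$ and $h_M$ satisfying~\eqref{eq:LMI}.

\section{Conclusion}\label{sec:conclusion}

We have reduced the stabilization theorem of~\cite{LS} to one integration of the LMI and two scalar inequalities for each neglected mode. Under that LMI, exponential ISS with fading memory holds in strict form as soon as the truncated model contains the unstable modes, and no smaller truncation can achieve it. The delay bound is restricted only through the LMI, since the estimate of the neglected modes holds for every $h_M$.

\appendices

\section{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

We have $\lambda_{n,-}\lambda_{n,+}=\mu_n^2-\beta$ and $\ell_{n,-}\ell_{n,+}=\vert\chi_n(\mathrm{i}\mu_n)\vert=\sqrt{4\alpha^2\mu_n^4+\beta^2}$. Hence
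\begin{equation*}
\vert\langle\phi_{n,-},\phi_{n,+}\rangle\vert=\frac{\vert2\mu_n^2-\beta\vert}{\sqrt{4\alpha^2\mu_n^4+\beta^2}}
\leq\frac{\max(2\mu_n^2,\beta)}{\sqrt{4\alpha^2\mu_n^4+\beta^2}}\leq1-m_R .
\end{equation*}
The Gram matrix of these two unit vectors therefore has its eigenvalues in $[m_R,2]$. \qed

\section{Proof of Lemma~\ref{lem:wp}}\label{app:wp}

Since $h\geq h_m$, the delayed terms on $[0,(k+1)h_m]$ involve only values on $[-h_M,kh_m]$. By induction on $k$, each prescribed $u\in\mathcal{C}^1$ determines a unique mild solution through~\eqref{eq:mild}. By the same induction, the linear equation~\eqref{eq:truncated}, with the history given by $\Phi$, has a unique solution of class $\mathcal{C}^1$ on $\mathbb{R}_+$. This holds both when $u$ is prescribed and when $u=KY$. Denote the solution in the latter case by $\hat Y$.

Let $X$ be the mild solution for the prescribed input $u=K\hat Y$. Its coordinates $Y$ solve~\eqref{eq:truncated} with this input, and so does $\hat Y$. Thus $Y=\hat Y$, and $X$ solves the closed loop. Conversely, any closed-loop solution has $Y=\hat Y$. Its input is then $K\hat Y$, so it coincides with $X$. \qed

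\end{document}
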